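# The Limits of Subspace Thresholding Pursuit under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Xia and Liu introduced *subspace thresholding pursuit* (STP), which follows each subspace pursuit step with a hard thresholding step of weight $\mu$. We construct noiseless examples that show how far their guarantees can be improved.

Firstly, no choice of weights and no pruning rule gives a guarantee, valid for all sparsities $s$, beyond $\delta_{3s}=\sqrt3-1$. This is strictly below the threshold of $\ell_1$ minimization. The constant is exact when arbitrary, possibly inefficient, pruning rules are allowed.

Secondly, for each fixed $\mu>0$, the optimal rate $\rho$ in their error bound is asymptotic to $\frac{1+\sqrt2}{2}\sqrt{1+\max(\mu,1/\mu)^2}\,\delta_{3s}^2$ as $\delta_{3s}\to0$. In this sense $\mu=1$ is the unique best weight, although experiments favor larger ones.

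Thirdly, when $\delta_{3s}\max(\mu,1/\mu)$ is small, the worst-case number of iterations is exactly $\lceil s/2\rceil$. This disproves their iteration bound.

Finally, for signals with exactly $s$ nonzero entries and bounded dynamic range, the largest admissible weight is asymptotic to $1.1066\ldots/\delta_{3s}^2$ as $\delta_{3s}\to0$.

## I. Introduction

In compressed sensing, an $s$-sparse signal $x\in\mathbb R^N$ is to be reconstructed from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$. The two standard approaches are $\ell_1$ minimization [2] and iterative greedy algorithms. The latter include subspace pursuit (SP) [3], CoSaMP [4], iterative hard thresholding (IHT) [5] and hard thresholding pursuit (HTP) [6]. Both approaches are usually analyzed through the following quantity.

**Definition 1 ([2]).** The *restricted isometry constant* (RIC) $\delta_t$ of $\Phi$ is the least $\delta\ge0$ such that
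$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$
for all $t$-sparse vectors $v$.

Song, Xia and Liu [1] combined SP with an IHT step of weight $\mu$ and called the result STP. In the noiseless case, their Theorem 1 states that the iterates satisfy
$$\|x-x^n\|\le\rho^n\|x\| \tag{1}$$
whenever
$$\rho=\frac{2\delta_{3s}(|\mu-1|+\mu\delta_{3s})\sqrt{1+2\delta_{3s}^2}}{1-\delta_{3s}^2}<1. \tag{2}$$
Their Theorem 2 asserts, in particular, that $\lceil1.5s/\ln(1/\rho)\rceil$ iterations suffice for exact reconstruction.

The condition (2) is weakest at $\mu=1$. Their experiments, however, favor weights between $2.5$ and $3$, with which STP can outperform $\ell_1$ minimization. They leave this inconsistency as an open problem. It is therefore natural to ask whether a better analysis would favor larger weights, and whether tuning or further combinations of the same steps could reach the guarantee of $\ell_1$ minimization.

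Sharp examples are known for $\ell_1$ minimization [9], [10]. In particular, Cai and Zhang [9] proved that $\delta_{ts}<\sqrt{1-1/t}$ is sufficient for every $t\ge4/3$, and that this constant is optimal. Nearly sharp examples are known for orthogonal matching pursuit [11]. Lower bounds for thresholding methods have been stated in terms of the condition number and a relaxed sparsity level [12], [13]. For SP, HTP and CoSaMP, the published RIC results known to us are sufficient conditions [6]–[8] and upper bounds on the number of iterations [4], [14], [15]. Xie [16] found that the unit step optimizes a sufficient condition for hard thresholding.

In this paper we prove four limitations, each with a matching positive result.

- Theorem 1 gives the exact RIC limit of a class of algorithms that contains STP with arbitrary weights. Table I compares it with published guarantees.
- Theorem 2 gives the optimal $\rho$ in (1), to leading order in $\delta_{3s}$, for every fixed weight.
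- Theorem 3 gives the exact worst-case number of iterations for small $\delta_{3s}$.
- Theorem 4 gives the largest admissible weight, to leading order, for signals of bounded dynamic range.

**Table I. Sufficient conditions and their limits**

| Algorithm | RIC | Published guarantee | Cannot exceed (Theorem 1) | $\ell_1$ threshold [9] |
|---|---|---|---|---|
| SP | $\delta_{3s}$ | 0.4859 [7] | 0.7321 | 0.8165 |
| HTP | $\delta_{3s}$ | 0.5773 [6] | 0.7321 | 0.8165 |
| STP | $\delta_{3s}$ | 0.5340 [1] | 0.7321 | 0.8165 |
| CoSaMP | $\delta_{4s}$ | 0.5102 [8] | 0.8229 | 0.8660 |

*Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for a coordinate vector and $1_T$ for the indicator vector of a set $T$. The vector $v_T$ agrees with $v$ on $T$ and vanishes on the complement $\overline T$. Throughout, $y=\Phi x$, and $S$ is a set of $s$ indices containing $\operatorname{supp}(x)$. The least squares solution supported on $W$ is denoted by $x[W]$. We put
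$$E=I-\Phi^*\Phi,\qquad g(z)=\Phi^*(y-\Phi z)=(I-E)(x-z),\qquad \bar\mu=\max(\mu,1/\mu).$$

Section II describes the algorithms and states Theorems 1–3. Section III compares them with [1]. Section IV treats large weights, and Section V concludes. All proofs are in the appendix.

## II. Algorithm Description and Theoretical Analyses

### A. Algorithm Description

**Algorithm 1 (STP [1]).** Given $y,\Phi,s$ and $\mu>0$, start from $S^0=\emptyset$ and $x^0=0$. Iteration $n$ consists of the following steps.

1. Let $\Delta S$ index the $s$ largest magnitudes of $g(x^{n-1})$.
2. Set $\tilde S^n=S^{n-1}\cup\Delta S$.
3. Set $\tilde x^n=x[\tilde S^n]$.
4. Let $U^n\subseteq\tilde S^n$ index the $s$ largest magnitudes of $\tilde x^n$.
5. Set $u^n=(\tilde x^n)_{U^n}$.
6. Let $S^n$ index the $s$ largest magnitudes of $w=u^n+\mu g(u^n)$.
7. Set $x^n=x[S^n]$.

All our results hold for every way of breaking ties.

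Steps 1 and 6 find new indices in the same way. Each evaluates $g$ at a least squares solution, possibly truncated, and takes the largest entries outside the current support. The weight only affects how many are taken. This suggests the following class.

**Definition 2.** Let $\alpha$ be a positive integer. An *$\alpha$-pursuit* keeps a list $\Lambda$ of indices, initially empty, and enlarges it by *identifications*. Each identification has two parts.

1. Choose either $U=\emptyset$ and $z=0$, or sets $U\subseteq W\subseteq\Lambda$ with $|U|=s$ and $z=x[W]_U$.
2. Rank the indices outside $U$ by decreasing $|g(z)_i|$, and add to $\Lambda$ an initial segment of this ranking of length at most $\alpha s$.

The output must be supported in $\Lambda$. The choices and the number of identifications are unrestricted, and may even depend on $x$.

SP is a $1$-pursuit. So are HTP and STP with any positive weights, including weights that change between iterations. STP remains a $1$-pursuit if step 4 is replaced by any rule that keeps $s$ indices of $\tilde S^n$. CoSaMP is a $2$-pursuit, as is the variant HTPv2 with the settings of [1].

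### B. The Limit of the Theoretical Guarantee

Let
$$\theta_\alpha=\frac{\sqrt{\alpha^2+\alpha+1}-1}{\alpha}$$
be the positive root of $\alpha\theta^2+2\theta=1+\alpha$. Thus $\theta_1=\sqrt3-1$ and $\theta_2=(\sqrt7-1)/2$.

**Theorem 1.** *Let $\alpha$ be a positive integer.*

*(a) For every $\delta\in(\theta_\alpha,1)$ and all sufficiently large $s$, there are a matrix with $\delta_{(2+\alpha)s}\le\delta$ and a signal with $s$ nonzero entries such that no $\alpha$-pursuit ever lists more than one correct index.*

*(b) There is a randomized $\alpha$-pursuit, using only $y,\Phi,s$, that reconstructs every $s$-sparse signal with probability one whenever $\delta_{(2+\alpha)s}<\theta_\alpha$.*

The proof is in Appendix B. The algorithm in (b) prunes at random, and we make no claim about its efficiency. Its purpose is to show that the constant in (a) is optimal for the class.

The equation for $\theta_\alpha$ can be written as $\theta_\alpha^2=\kappa/(1+\kappa)$, where
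$$\kappa=\alpha+\frac{1-\theta_\alpha}{1+\theta_\alpha}<\alpha+1.$$
Hence $\theta_\alpha<\sqrt{(1+\alpha)/(2+\alpha)}$. For every $\alpha$, the class therefore falls strictly short of $\ell_1$ minimization at the order $(2+\alpha)s$.

### C. The Optimal Convergence Rate

Let $\rho_*(\delta,\mu)$ be the least $\rho$ such that STP with weight $\mu$ satisfies (1) for all $n$ and $s$, all matrices with $\delta_{3s}\le\delta$, and all $s$-sparse signals. Put
$$c(\mu)=\frac{1+\sqrt2}{2}\sqrt{1+\bar\mu^2}.$$

**Theorem 2.** *There is an absolute constant $C$ such that*
$$\rho_*(\delta,\mu)\le(1+C\delta)\,c(\mu)\,\delta^2\qquad\text{for all }\mu>0,\ 0<\delta\le\tfrac12.$$
*Moreover, for every fixed $\mu>0$,*
$$\lim_{\delta\to0}\frac{\rho_*(\delta,\mu)}{\delta^2}=c(\mu).$$

The proof is in Appendix C. It uses the symmetry of $E$ to couple the two identifications. A correlation that hides correct indices in step 1 is no longer available to promote false indices in step 6.

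### D. The Number of Iterations

**Theorem 3.** *(a) For all positive integers $\alpha,s$ and every $\delta>0$, there are a matrix with $\delta_{(2+\alpha)s}\le\delta$ and an $s$-sparse signal whose reconstruction takes every $\alpha$-pursuit at least $s$ identifications. In particular, STP can need $\lceil s/2\rceil$ iterations, whatever its weights.*

*(b) There is an absolute constant $c_0>0$ such that, if $\bar\mu\delta_{3s}\le c_0$, then STP reconstructs every $s$-sparse signal in at most $\lceil s/2\rceil$ iterations.*

The proof is in Appendix D.

## III. Comparisons and Discussions

Table II compares (2) with the optimal rate at the weights tested in [1].

**Table II. Leading terms of the rate as $\delta=\delta_{3s}\to0$**

| $\mu$ | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 |
|---|---|---|---|---|---|---|
| Bound (2) | $2\delta^2$ | $\delta$ | $2\delta$ | $3\delta$ | $4\delta$ | $5\delta$ |
| Optimal | $1.71\delta^2$ | $2.18\delta^2$ | $2.70\delta^2$ | $3.25\delta^2$ | $3.82\delta^2$ | $4.39\delta^2$ |

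The loss of a power of $\delta$ at $\mu\ne1$ comes from the analysis in [1]. The preference for $\mu=1$, however, belongs to the algorithm. For each $\mu\ne1$, Theorem 2 gives $\rho_*(\delta,\mu)>\rho_*(\delta,1)$ for all sufficiently small $\delta$. No sharpening of (1) can remove the inconsistency in that range.

Theorem 3(a) contradicts [1, Theorem 2]. Fix $s\ge3$ and let $\delta_{3s}\to0$. Then $\lceil1.5s/\ln(1/\rho)\rceil$ becomes $1$, whereas $\lceil s/2\rceil\ge2$. In [1] this bound is taken over from the corresponding one for SP [3, Theorem 8], which fails on the same example. The other bound in [1, Theorem 2], which involves the smallest nonzero entry of $x$, is not affected.

Our examples are specified by a positive definite Gram matrix, and $\Phi$ is its square root. They can be given an arbitrarily small ratio $m/N$ by taking a direct sum with a wide matrix of small RIC. The added coordinates of $g$ vanish and are never selected.

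## IV. Some Extended Study

We next ask how large the weight can be before reconstruction itself fails. For small $\delta_{3s}$, condition (2) allows $\mu$ up to about $1/(2\delta_{3s})$. Define $\ell_*$ by
$$\frac1{\ell_*}=\max\left\{(\xi+\eta)\sqrt{1-\xi^2}\ :\ \xi,\eta\ge0,\ \xi^2+\eta^2\le\tfrac12\right\}. \tag{3}$$
Numerically, $\ell_*\approx1.1066$.

**Theorem 4.** *(a) Let $0<\ell<\ell_*$ and $R\ge1$, and let $\delta$ be sufficiently small in terms of $\ell$ and $R$. If $\delta_{3s}\le\delta$ and $1\le\mu\le\ell/\delta^2$, then STP reconstructs every signal with exactly $s$ nonzero entries whose magnitudes lie within a factor $R$ of each other.*

*(b) Let $\ell>\ell_*$. For every sufficiently small $\delta$, there are a sparsity $s$, a matrix with $\delta_{3s}\le\delta$ and a signal with $s$ equal nonzero entries that STP never reconstructs, for any $\mu\ge\ell/\delta^2$.*

The proof is in Appendix E. Within this class, constant amplitude signals are thus asymptotically the hardest.

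For unrestricted signals, Theorem 2 shows that weights from $1$ up to $(2\sqrt2-2-o(1))/\delta^2$ are admissible. For them the optimal constant lies between $0.828$ and $1.107$, and we do not determine it.

## V. Conclusion

Neither tuning nor a different pruning rule can take the guarantee of STP beyond $\delta_{3s}=\sqrt3-1$. For small RIC, we found the optimal rate to leading order and the exact worst-case number of iterations. We also found the asymptotically largest admissible weight for signals of bounded dynamic range. Theorem 2 shows that the observed benefit of $\mu>1$ cannot be explained by a bound of the form (1) at small RIC. The exact RIC threshold of STP at a fixed weight, such as $1$ or $3$, is not determined here.

## Appendix

### A. Some Technical Lemmas

Definition 1 gives the standard estimate
$$\|(Ev)_\Omega\|\le\delta_t\|v\|\qquad\text{if }|\Omega\cup\operatorname{supp}(v)|\le t. \tag{4}$$
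Suppose that $|W\cup S|\le t$ and $\delta_t\le\delta<1$, and let $h=x-x[W]$. The normal equations say that $g(x[W])$ vanishes on $W$. Hence
$$h_W=(Eh)_W,\qquad\|h_W\|\le\delta\|h\|,\qquad\|h\|\le\frac{\|x_{\overline W}\|}{\sqrt{1-\delta^2}}. \tag{5}$$

Now consider iteration $n$ of STP, with $\delta_{3s}\le\delta\le1/2$. Put
$$T=S^{n-1},\qquad K=S\setminus T,\qquad B=S\setminus\tilde S^n,\qquad K'=S\setminus S^n.$$
Let $a,b,a'$ be the norms of $x_K,x_B,x_{K'}$. If $b=0$, then $\tilde x^n=u^n=x^n=x$. If $b>0$, define $p=Ex_B$ and
$$\xi=\frac{|\langle p,x_K\rangle|}{\delta ab}\le1,\qquad\eta=\frac{\|g(x^{n-1})_B\|}{\delta a},\qquad\zeta=\frac{\|(Ex_K)_{S\cap T}\|}{\delta a}.$$
The two lemmas below assume $b>0$, and their implied constants are absolute.

**Lemma 1 (Steps 1 and 2).** *We have*
$$b\le\delta a\,(\xi+\eta+O(\delta)), \tag{6}$$
$$\xi^2+\zeta^2+\Big(1+\frac{|S\cap T|}{|B|}\Big)\eta^2\le1+O(\delta). \tag{7}$$

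*Proof.* Write $g=g(x^{n-1})$. By (4) and (5), on $(S\cup\Delta S)\setminus T$ we have $g=x_K-Ex_K$ up to an error of norm $O(\delta^2a)$. Taking the inner product with $x_B/b$ and using the symmetry of $E$ gives (6).

Let $G=\Delta S\setminus(S\cup T)$. If $\eta>0$, then $\Delta S$ avoids $T$, because $g_T=0$. In that case
$$|G|=s-|K|+|B|=|S\cap T|+|B|.$$
Every magnitude of $g$ on $G$ is at least every magnitude on $B$. Therefore
$$\Big(1+\frac{|S\cap T|}{|B|}\Big)\|g_B\|^2\le\|g_G\|^2\le\|(Ex_K)_G\|^2+O(\delta^3a^2).$$
This also holds when $\eta=0$. The sets $B$, $S\cap T$ and $G$ are disjoint, and $\|(Ex_K)_B\|\ge\delta a\xi$. Applying (4) to their union gives (7). ∎

**Lemma 2 (Steps 3–6).** *Put $d_i=1$ for $i\in U^n$ and $d_i=\mu$ otherwise. On every set of at most $s$ indices,*
$$w_i=d_i(x_i-p_i)\quad\text{up to an error of norm }O((1+\mu)\delta^2b). \tag{8}$$
*Moreover,*
$$a'\le\sqrt{1+\bar\mu^2}\;\delta b\left(\sqrt{1-\xi^2}+O(\delta)\right), \tag{9}$$
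$$\|x_{B\setminus S^n}\|=O(\delta b)\qquad\text{if }\mu\ge1. \tag{10}$$

*Proof.* Let $h=x-\tilde x^n$ and $v=x-u^n$. By (5), $\|h-x_B\|=O(\delta b)$. Since $u^n$ is a best $s$-sparse approximation of $\tilde x^n$,
$$\|\tilde x^n-u^n\|\le\|\tilde x^n-x_{\tilde S^n}\|=O(\delta b).$$
Thus $h-x_B$ and $v-x_B$ are supported in $\tilde S^n$ and have norm $O(\delta b)$. By (4), both $Eh$ and $Ev$ equal $p$ up to $O(\delta^2b)$ on any $s$ indices.

Outside $U^n$ we have $w=\mu(x-Ev)$. On $U^n$ we have $v=h=Eh$, so $w=x-Eh+\mu(Eh-Ev)$. This proves (8).

Let $F'=S^n\setminus S$. Since $|F'|=|K'|$, step 6 gives $\|w_{K'}\|\le\|w_{F'}\|$. By (8),
$$\|(x-p)_{K'}\|\le\bar\mu\|p_{F'}\|+O(\bar\mu\delta^2b).$$
Write $p=\lambda x_K+p^\perp$ with $p^\perp\perp x_K$. Then $|\lambda|\le\delta b/a$, which is at most $1/2$ and is $O(\delta^2)$ by Lemma 1. Hence
$$(1-|\lambda|)\,a'\le\|p^\perp_{K'}\|+\bar\mu\|p^\perp_{F'}\|+O(\bar\mu\delta^2b).$$
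We also have
$$\|p^\perp_{K'}\|^2+\|p^\perp_{F'}\|^2\le\|p_{S\cup F'}\|^2-\lambda^2a^2\le\delta^2b^2(1-\xi^2).$$
The Cauchy–Schwarz inequality now gives (9).

Finally, let $\mu\ge1$. We have $d_i=\mu$ on $B\setminus S^n\subseteq K'$ and $d_i\le\mu$ on $F'$. The same comparison gives $\|(x-p)_{B\setminus S^n}\|\le\|p_{F'}\|+O(\delta^2b)$, and (10) follows from (4). ∎

### B. Proof of Theorem 1

*Part (a).* As in the examples for $\ell_1$ minimization [9], [10], we start from a rank-one perturbation of a multiple of the identity.

Put $\theta=\theta_\alpha$, $L=1+\theta$ and $\nu=1/\theta-1$. The equation for $\theta$ becomes $2\alpha\nu+(1+\alpha)\nu^2=1$. It follows that $0<\nu<1/2$ and
$$1+(1+\alpha)\nu^2=2(1-\alpha\nu),\qquad1+\nu+\nu^2=(2+\nu)(1-\alpha\nu).$$
Thus $t_0=1/(1+\nu+\nu^2)$ satisfies
$$t_0\big(1+(1+\alpha)\nu^2\big)=\frac2{2+\nu}=\frac{2\theta}{1+\theta}. \tag{11}$$

Let the index set be $\{0\}\cup K\cup F$, where $|K|=k=s-1$ and $|F|=(1+\alpha)s$. Put $r=|F|/k$ and $v=1_K-\nu1_F$. On $K\cup F$, define the Gram matrix to be
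$$L\Big(I-\frac tk\,vv^*\Big).$$
Its eigenvalues are $1+\theta$ and $L(1-t(1+r\nu^2))$. By (11), the latter tends to $1-\theta$ as $t\to t_0$ and $s\to\infty$. Fix $t>t_0$ close enough to $t_0$ that the spectrum lies in $(1-\delta,1+\delta)$ for all large $s$. In particular,
$$t(1+r\nu^2)<1. \tag{12}$$

Give column $0$ unit norm, inner product $\epsilon>0$ with each column in $F$, and inner product zero with each column in $K$. For small $\epsilon$ we have $\|E\|\le\delta$. Let
$$x=(L/\epsilon)\,e_0+1_K.$$

If $z$ is supported on $\{0\}\cup F$, then
$$g(z)_i=L(1-\lambda)\quad(i\in K),\qquad g(z)_f=L(H-z_f+\nu\lambda)\quad(f\in F), \tag{13}$$
where
$$\lambda=t\Big(1+\frac\nu k\sum_{f\in F}z_f\Big),\qquad H=\frac{\epsilon\,(x_0-z_0)}{L}.$$

Suppose inductively that $\Lambda\subseteq\{0\}\cup F$. Let $W\subseteq\Lambda$ with $|W|\ge s$, and put $j=|W\cap F|/k\in[1,r]$. By (13) and the normal equations, all entries of $x[W]$ on $W\cap F$ equal
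$$\beta=\frac{H_W+t\nu}{1-tj\nu^2},$$
where $H_W$ is the value of $H$ at $x[W]$. If $0\notin W$, then $H_W=1$. If $0\in W$, then $H_W\to0$ as $\epsilon\to0$, by (5). Note also that $0<t/(1-tj\nu^2)<1$, by (12).

There are two cases for the next identification.

- **Case $0\in U$.** The set $U$ contains exactly $k$ indices of $F$. As $\epsilon\to0$, we have $H\to0$, and $\lambda$ tends to
$$t\Big(1+\frac{t\nu^2}{1-tj\nu^2}\Big)\in\Big[\frac t{1-t\nu^2},\ t(1+\nu^2)\Big].$$
The left endpoint exceeds $1/(1+\nu)$ because $t>t_0$. The right endpoint is below $1$ by (12). Hence $|1-\lambda|<H+\nu\lambda$ for small $\epsilon$.

- **Case $0\notin U$, which includes $z=0$.** Here $H=1$. For small $\epsilon$ and $s\ge5$,
$$0<\lambda\le1+\frac sk\,\nu(1+\nu)<2.$$
Again $|1-\lambda|<H+\nu\lambda$.

There are finitely many pairs $(U,W)$, so one value of $\epsilon$ works for all of them. By (13), every index of $F\setminus U$ ranks strictly above every index of $K$. Since $|F\setminus U|\ge\alpha s$, no index of $K$ is listed. This completes the induction.

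*Part (b).* Let the first set $T$ index the $s$ largest magnitudes of $g(0)$. Given $T$, put $z=x[T]$. If $\Phi z=y$, stop; then $z=x$, because $\delta_{2s}<1$. Otherwise, let $D$ index the $\alpha s$ largest magnitudes of $g=g(z)$ outside $T$, or all indices outside $T$ if there are fewer. Replace $T$ by a uniformly random $s$-subset of $T\cup D$, and repeat.

Put $K=\operatorname{supp}(x)\setminus T$. We show that if $K\ne\emptyset$, some $s$-subset of $T\cup D$ decreases the pair $(|K|,\|y-\Phi z\|)$ lexicographically. There are finitely many supports, so the algorithm then stops with probability one.

Let $F=T\setminus\operatorname{supp}(x)$, so that $|F|\ge|K|$. If $D$ meets $K$, exchange an index of $F$ for one of $D\cap K$. We may therefore assume $D\cap K=\emptyset$, which forces $|D|=\alpha s$. Put $\delta=\delta_{(2+\alpha)s}$, $L=1+\delta$ and $\omega=\min_{i\in D}|g_i|$.

Suppose that $|z_f|<\omega/L$ for some $f\in F$. We use the usual exchange argument (see [17], [18]). For $i\in D$, replace $z$ by $z-z_fe_f+(g_i/L)e_i$. Since $g_f=0$, the squared residual changes by at most $Lz_f^2-g_i^2/L<0$. The set $K$ is unchanged, so this gives the required subset.

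It remains to exclude the case that $|z_f|\ge\omega/L$ throughout $F$. Put $h=x-z$, $a=\|x_K\|$ and $\gamma=\|g_K\|\le\omega\sqrt{|K|}$. In this case
$$\|g_D\|^2\ge\alpha\gamma^2,\qquad\|h_T\|^2\ge\gamma^2/L^2.$$
Apply (4) to $Eh=h-g$ on $K\cup T\cup D$. This gives
$$\|x_K-g_K\|^2+\|g_D\|^2+(1-\delta^2)\|h_T\|^2\le\delta^2a^2.$$
With $\kappa=\alpha+(1-\delta)/(1+\delta)$, it follows that
$$\delta^2a^2\ge(a-\gamma)^2+\kappa\gamma^2\ge\frac{\kappa}{1+\kappa}\,a^2.$$
This rearranges to $\alpha\delta^2+2\delta\ge1+\alpha$, which contradicts $\delta<\theta_\alpha$. ∎

### C. Proof of Theorem 2

*Upper bound.* By (7), $\eta^2\le1-\xi^2+O(\delta)$. Hence
$$(\xi+\eta)\sqrt{1-\xi^2}\le\xi\sqrt{1-\xi^2}+1-\xi^2+O(\delta)\le\frac{1+\sqrt2}2+O(\delta).$$
Together with (6) and (9), this gives $a'\le(1+O(\delta))\,c(\mu)\,\delta^2a$. Iterating from $a=\|x\|$ and applying (5) proves the upper bound.

*Lower bound.* Fix $\mu$ and a positive integer $k$. Let the index set be $\{1,2,3\}\cup P\cup G$ with $|P|=|G|=k$, and let $s=k+2$. Put
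$$v_P=\frac{1_P}{\sqrt k},\qquad v_G=\frac{1_G}{\sqrt k},\qquad v_0=\frac{e_2+\bar\mu e_3}{\sqrt{1+\bar\mu^2}}.$$
Take $\xi=\sin(\pi/8)$ and $\eta=\cos(\pi/8)$, so that $(\xi+\eta)\eta=(1+\sqrt2)/2$. Let $j=2$ if $\mu\ge1$, and $j=3$ otherwise. Define
$$J=e_1(\xi v_P+\eta v_G)^*+v_0(\eta v_P-\xi v_G)^*+k^{-1/2}e_1e_j^*,\qquad E=\epsilon(J+J^*).$$
The first two terms of $J$ form an isometry between two orthogonal planes. Thus $\|E\|\le\delta$ for $\epsilon=\delta/(1+k^{-1/2})$.

Choose $\gamma$ and $\chi$ with
$$\xi<\gamma<\xi+\eta,\qquad\frac{\gamma\eta}{\sqrt{1+\bar\mu^2}}<\chi<\gamma\eta\sqrt{1+\bar\mu^2}.$$
Let $x=e_1+\epsilon\gamma v_P+\epsilon^2\chi e_2$, and let $\epsilon\to0$ with all other parameters fixed. Then
$$g(0)=e_1+\epsilon\big((\gamma-\xi)v_P-\eta v_G-k^{-1/2}e_j\big)+O(\epsilon^2).$$
Since $0<\gamma-\xi<\eta<1$, we get $\tilde S^1=U^1=\{1,j\}\cup G$.

The missed part of $x$ is $\epsilon\gamma v_P+O(\epsilon^2)$, so $p=\epsilon^2\gamma(\xi e_1+\eta v_0)+O(\epsilon^3)$. By (8), $w_1\to1$, the entries of $w$ on $P$ have exact order $\epsilon$, and those on $G$ are $O(\epsilon^3)$. Moreover,
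$$w_2=d_2\epsilon^2\Big(\chi-\frac{\gamma\eta}{\sqrt{1+\bar\mu^2}}\Big)+O(\epsilon^3),\qquad w_3=-d_3\epsilon^2\frac{\gamma\eta\bar\mu}{\sqrt{1+\bar\mu^2}}+O(\epsilon^3).$$
The choice of $j$ makes $d_3/d_2=\bar\mu$, so $|w_2|<|w_3|$. Thus $S^1=\{1,3\}\cup P$ and $\|x-x^1\|\ge\epsilon^2\chi$. Since $\|x\|\to1$,
$$\liminf_{\delta\to0}\frac{\rho_*(\delta,\mu)}{\delta^2}\ge\frac{\chi}{(1+k^{-1/2})^2}.$$
Let $\chi$ and $\gamma$ approach their upper limits, and let $k\to\infty$. The right side tends to $c(\mu)$. ∎

### D. Proof of Theorem 3

*Part (a).* Let $S=\{1,\dots,s\}$, and let $F$ consist of $(1+\alpha)s$ further indices. Put
$$E=\epsilon(1_S1_F^*+1_F1_S^*),\qquad x_i=\epsilon^{2i}\quad(i\in S).$$
We let $\epsilon\to0$, and implied constants may depend on $\alpha$ and $s$. In particular $\|E\|=O(\epsilon)$.

Consider an identification with $S\not\subseteq U$, and let $i$ be the least index of $S\setminus U$. By (5), $x-z=x_ie_i+O(\epsilon x_i)$. Consequently, for $l\notin U$,
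$$g(z)_l=\begin{cases}-\epsilon x_i+O(\epsilon^2x_i),&l\in F,\\ O(\epsilon^2x_i),&l\in S,\ l>i.\end{cases}$$
Since $|F\setminus U|\ge\alpha s$, the only index of $S$ that can be added is $i$. By induction, $\Lambda\cap S\subseteq\{1,\dots,n\}$ after $n$ identifications. STP makes two identifications per iteration, which gives the last claim.

*Part (b).* If $c_0$ is small enough, (6), (7) and (9) give $b\le a/2$ and $a'\le b/2$ in every iteration.

Order the entries of $x$ by decreasing magnitude. Let $\sigma_j$ be the norm of what remains after the first $j$ are removed. We claim that, for every set $Q$,
$$\|x_Q\|\le\sigma_j/2\quad\Longrightarrow\quad\|x_Q\|\le\sigma_{j+1}.$$
This is clear if $Q$ contains none of the first $j+1$ entries. Otherwise the $(j+1)$st magnitude is at most $\|x_Q\|$, and so $\sigma_{j+1}^2\ge\sigma_j^2-\|x_Q\|^2\ge3\|x_Q\|^2$.

Applying the claim twice per iteration gives $\|x_{\overline{S^n}}\|\le\sigma_{2n}$. The right side vanishes once $2n\ge s$. ∎

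### E. Proof of Theorem 4

Taking $\xi=\eta=1/2$ in (3) shows that $\ell_*\le2/\sqrt3<1.2$.

*Part (a).* Scale $x$ so that $1\le|x_i|\le R$ on $S$. Implied constants may now depend on $\ell$ and $R$. Suppose that STP never reconstructs $x$. Give the quantities of Appendix A the subscript $n$ in iteration $n$, so that $a_n'=a_{n+1}$ and $b_n>0$. Lemmas 1 and 2 give $|B_n|\le b_n^2=O(\delta^2s)$ and
$$a_{n+1}\le\Big(\ell(\xi_n+\eta_n)\sqrt{1-\xi_n^2}+O(\delta)\Big)a_n. \tag{14}$$

Suppose that $|S\cap S^{n-1}|\ge\delta s$ for some $n$. Then (7) gives $\eta_n^2=O(\delta)$. Since $\xi\sqrt{1-\xi^2}\le1/2$, (14) gives $a_{n+1}\le0.6a_n$. It follows that $\|x_{S^n}\|^2\ge0.64s$, and so $|S\cap S^n|\ge0.64s/R^2\ge\delta s$. By induction $a_n\to0$, which contradicts $a_n\ge1$.

Therefore $|S\cap S^{n-1}|<\delta s$ for all $n$. Consequently,
$$\|x_{K_n}-x\|=O(\sqrt\delta)\|x\|,\qquad a_{n+1}/a_n=1+O(\delta). \tag{15}$$
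By (14), $(\xi_n+\eta_n)\sqrt{1-\xi_n^2}\ge1/\ell-O(\delta)$. Since $1/\ell>1/\ell_*$, continuity in (3) gives an $\epsilon>0$, depending only on $\ell$, such that
$$\xi_n^2+\eta_n^2\ge\tfrac12+\epsilon\qquad\text{for all }n. \tag{16}$$

By (10), nearly all of $B_n$ enters $S^n$:
$$|S\cap S^n|\ge|B_n\cap S^n|\ge(1-O(\delta^2))|B_n|.$$
By (10) and (15),
$$\zeta_{n+1}\ge\frac{|\langle Ex_{K_{n+1}},x_{B_n\cap S^n}\rangle|}{\delta a_{n+1}b_n}\ge\xi_n-O(\sqrt\delta).$$
Insert these two bounds into (7) for iteration $n+1$, and use (16) twice:
$$(1-O(\delta^2))\frac{|B_n|}{|B_{n+1}|}\,\eta_{n+1}^2\le\tfrac12-\epsilon-\xi_n^2+O(\sqrt\delta)\le\eta_n^2-2\epsilon+O(\sqrt\delta).$$
For small $\delta$, the sequence $\eta_n^2/|B_n|$ is therefore strictly decreasing. But it is determined by the sets $S^{n-1}$ and $\Delta S$, so it takes only finitely many values. This is a contradiction.

*Part (b).* We construct a run in which two correct indices take turns being hidden.

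**The matrix.** Let $(\xi_*,\eta_*)$ be a maximizer in (3). It lies on the circle $\xi^2+\eta^2=1/2$. Comparison with $(1/2,1/2)$ shows that $\xi_*>0$, and exchanging the coordinates shows that $\xi_*\le\eta_*$.

Let the index set be $\{1,2,3,4\}\cup A\cup F$, where $|A|=s-2$ and $|F|=s$. Let $x=e_1+e_2+1_A$ and $v_A=1_A/\sqrt{s-2}$.

Choose vectors $f_1,f_2$ supported on $F$ with entries $\pm1/\sqrt s$, and a number $\xi$, such that
$$\langle f_1,f_2\rangle=-\frac{\xi^2}{1-\xi^2},\qquad\xi\to\xi_*\ \text{ as }s\to\infty.$$
This is possible because the available inner products are spaced $2/s$ apart. Put $\eta=\sqrt{1/2-\xi^2}$, $q=\sqrt{1-\xi^2}$ and $\gamma=\xi+\eta$, so that $\gamma q\to1/\ell_*$. Define
$$v_1=\xi v_A+qf_1,\qquad v_2=\xi v_A+qf_2,\qquad v_3=v_4=\frac{v_A-\xi v_1-\xi v_2}{2\eta}.$$
The vectors $v_1,v_2,\sqrt2v_3$ are orthonormal. Also $\langle v_3,v_A\rangle=\eta$ and $\langle v_3,qf_i\rangle=-\xi\eta$ for $i=1,2$. Let
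$$E=\epsilon\sum_{i=1}^4(v_ie_i^*+e_iv_i^*),\qquad\epsilon=\frac1{\gamma\sqrt{s-2}}.$$
Then $\|E\|=\epsilon$, and every entry of every $v_i$ is $O(\epsilon)$. For $h=x-z$,
$$g(z)_i=h_i-\epsilon\langle v_i,h\rangle\quad(i\le4),\qquad g(z)_l=h_l-\epsilon\sum_{i=1}^4h_i(v_i)_l\quad(l\in A\cup F). \tag{17}$$

Fix $\ell'\in(\ell_*,\ell)$. We analyze STP for large $s$ and $\mu\epsilon^2\ge\ell'$.

**Step 1 in the first iteration.** By (17), the entries of $g(0)$ are $1+O(\epsilon^2)$ on $A$ and $O(\epsilon^2)$ on $F$. Its magnitudes at $1,2,3,4$ all equal $\eta/\gamma$, which is bounded away from $0$ and $1$. Assume for now that this tie is resolved as $\Delta S=A\cup\{2,3\}$ or, symmetrically, as $A\cup\{2,4\}$. We enforce this at the end.

**Step 1 in later iterations.** Suppose that $S^{n-1}=\{2\}\cup F'$, where $F'\subset F$ and $|F'|=s-1$. For $h=x-x^{n-1}$, the normal equations read
$$h_2=\frac\xi\gamma+\epsilon\langle v_2,h_{F'}\rangle,\qquad h_{F'}=\epsilon q\,(f_1+h_2f_2)_{F'}.$$
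Thus $h_{F'}=\epsilon q(f_1+(\xi/\gamma)f_2)$ up to an error of norm $O(\epsilon^2)$. By (17), the vector $g=g(x^{n-1})$ satisfies
$$g_1=\frac\eta\gamma-\epsilon^2\Big(q^2-\frac{\xi^3}\gamma\Big)+O(\epsilon^3),$$
$$|g_3|=|g_4|=\frac\eta\gamma-\epsilon^2\xi\eta\Big(1+\frac\xi\gamma\Big)+O(\epsilon^3).$$
Since $\xi_*\le\eta_*$, the limit of $q^2-\xi^3/\gamma$ is at least $5/8$, and the limit of $\xi\eta(1+\xi/\gamma)$ is at most $3/8$. So indices $3$ and $4$ rank above index $1$. The entries on $A$ are again $1+O(\epsilon^2)$, and those on $F$ are $O(\epsilon^2)$. Hence $\Delta S=A\cup\{3,4\}$.

**Steps 3–6.** In both situations, $1$ is the only correct index outside $\tilde S^n$. Put $h=x-\tilde x^n$. By (5) and (17), $h_2,h_3,h_4=O(\epsilon^2)$ and
$$h_l=\epsilon(v_1)_l+O(\epsilon^4)\qquad\text{for }l\in(A\cup F)\cap\tilde S^n.$$

In the first iteration, $U^1=\tilde S^1$, so $g(u^1)$ vanishes on $U^1$. In a later iteration, $\tilde S^n$ omits only one index of $A\cup F$. The orthogonality of $v_1$ to $v_2,v_3,v_4$ then improves the estimate to $h_2,h_3,h_4=O(\epsilon^4)$. Hence $U^n$ consists of $A$, the index $2$ and one index of $F$.

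In either case, (17) gives the following values of $g=g(u^n)$:

- $g_1=1+O(\epsilon^2)$;
- $|g_l|=\gamma q\epsilon^2+O(\epsilon^4)$ for $l\in F\setminus U^n$;
- $g_l=O(\epsilon^4)$ for $l\in A$;
- $g_2$ is either $0$ or $-\xi^2\epsilon^2+O(\epsilon^4)$;
- each of $g_3,g_4$ is either $0$ or $-\xi\eta\epsilon^2+O(\epsilon^4)$.

The entries of $u^n$ are $1+O(\epsilon^2)$ on $A\cup\{2\}$ and $O(\epsilon^2)$ elsewhere.

Put $M=\mu\epsilon^2\ge\ell'$. Then $w_1$ is the largest entry of $w$. At least $s-1$ entries on $F$ have magnitude $M/\ell_*+o(M)$. Since $\xi^2,\xi\eta\le1/2$, all entries on $A\cup\{2,3,4\}$ have magnitude at most $\max(1,M/2)+o(M)$. This is smaller than $M/\ell_*+o(M)$, uniformly for $M\ge\ell'$.

Therefore $S^n$ consists of the index $1$ and $s-1$ indices of $F$. The same argument applies with $1$ and $2$ exchanged. So every $S^n$ with $n\ge1$ contains exactly one correct index.

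**The initial tie.** Increase the Gram entry $(2,2)$ and decrease the entry $(1,1)$ by an arbitrarily small amount. Then $g(0)_2>|g(0)_3|=|g(0)_4|>g(0)_1$, which resolves the tie as assumed. Every other comparison used above is strict, and there are finitely many of them. The comparisons in step 6 have a positive margin for $w/\mu$, uniformly in $\mu\ge\ell'/\epsilon^2$. All of them therefore survive a sufficiently small perturbation.

Finally, given a small $\delta$, take the least $s$ for which $\epsilon<\delta$, and make the perturbation smaller than $\delta-\epsilon$. Since $\epsilon/\delta\to1$ as $\delta\to0$, the assumption $\mu\ge\ell/\delta^2$ implies $\mu\epsilon^2\ge\ell'$. ∎
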